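# Strong convergence of a hybrid scheme with unbounded delays for maximal monotone operators and generalized nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the hybrid scheme of Wei and Zhou for finding a zero of a maximal monotone operator that is also a fixed point of a generalized nonexpansive mapping. Their assumption that the errors tend to zero is replaced by one which allows the resolvent to be evaluated at an iterate up to $d_n$ steps old, where $d_n$ may tend to infinity. Under a divergence condition on the delays, strong convergence is proved in uniformly convex spaces with a uniformly Gâteaux differentiable norm, without weak continuity assumptions. In Hilbert spaces and all $L^p$ spaces, $1<p<\infty$, of dimension at least three, this condition is necessary and sufficient for convergence for all admissible data. For nondecreasing delays it then reads $\sum(d_n+1)^{-2}=\infty$. An application to convex minimization is given.

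## 1. Introduction and preliminaries

Hybrid projection schemes go back to Haugazeau [1], and Solodov and Svaiter [2] used them to make the proximal point method strongly convergent. They were carried over to Banach spaces in [3, 4]. In the versions with errors of Martinez-Yanes and Xu [5], Wei and Zhou [6], and Reich and Sabach [7], the resolvent is evaluated at $x_n+e_n$, and $e_n\to0$ is assumed. If the resolvent is computed from an old iterate $x_{\tau(n)}$, then $e_n=x_{\tau(n)}-x_n$, and this assumption cannot be checked beforehand. How old may that iterate be?

The closest answer we know is that of Combettes and Eckstein [8], whose asynchronous Haugazeau-type splitting method converges strongly in Hilbert spaces for bounded delays. Unbounded delays were treated by Hannah and Yin [9] for a different, weakly convergent iteration in Hilbert spaces.

We first prove that the scheme of [6, Theorem 2.1], with no change in its formulas, tolerates unbounded delays (Theorem 2.1). The case of zero delay contains that theorem. Next we construct divergent orbits which show that our condition is exact in Hilbert and $L^p$ spaces of dimension at least three (Theorem 2.2), and that its dependence on the space cannot be removed (Theorem 2.3). We end with the minimization of convex functionals.

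Let $E$ be a real smooth and uniformly convex Banach space with $\dim E\ge2$, and let $J:E\to E^*$ be its normalized duality mapping. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The Lyapunov functional $\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies $\varphi(x,y)\ge(\|x\|-\|y\|)^2$ and
$$\varphi(x,z)=\varphi(x,y)+\varphi(y,z)+2\langle x-y,Jy-Jz\rangle. \tag{1.1}$$
In particular, $\varphi(x,y)\le2\langle x-y,Jx-Jy\rangle$. For a nonempty closed convex set $C$, the generalized projection $Q_Cx$ is the unique minimizer of $\varphi(\cdot,x)$ on $C$. For a maximal monotone operator $T:E\to2^{E^*}$ and $r>0$, put $Q_r^T=(J+rT)^{-1}J$.

**Lemma 1.1** [10] *$J$ is a bijection, and $J^{-1}$ is the duality mapping of $E^*$ and is uniformly continuous on bounded sets. If the norm of $E$ is uniformly Gâteaux differentiable, then $Ja_n-Jb_n\rightharpoonup0$ whenever $\{a_n\}$ is bounded and $a_n-b_n\to0$.*

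**Lemma 1.2** [3, 6, 11]

(i) *A point $z\in C$ equals $Q_Cx$ if and only if $\langle v-z,Jz-Jx\rangle\ge0$ for all $v\in C$.*

(ii) *If $\varphi(a_n,b_n)\to0$ and one of the two sequences is bounded, then $a_n-b_n\to0$.*

(iii) *$T^{-1}0$ is closed and convex, and $\varphi(p,Q_r^Tx)\le\varphi(p,x)$ for $p\in T^{-1}0$ and $x\in E$.*

**Definition 1.1** A mapping $S:E\to E$ is *nonexpansive in the sense of the Lyapunov functional* [6] if $\varphi(Sx,Sy)\le\varphi(x,y)$ for all $x,y$. It is *relatively nonexpansive* [4] if $\operatorname{Fix}(S)\neq\emptyset$, if $\varphi(p,Sx)\le\varphi(p,x)$ for $p\in\operatorname{Fix}(S)$ and $x\in E$, and if $a_n\rightharpoonup q$ and $a_n-Sa_n\to0$ imply $Sq=q$.

A relatively nonexpansive mapping has a closed convex fixed point set [4]. The next lemma uses the known Bregman–Opial argument; compare [12].

**Lemma 1.3** *If $S$ is nonexpansive in the sense of the Lyapunov functional and has a fixed point, then it is relatively nonexpansive.*

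**Proof** Let $a_n\rightharpoonup q$ and $a_n-Sa_n\to0$. Expanding both terms gives $0\ge\varphi(Sa_n,Sq)-\varphi(a_n,q)\to\varphi(q,Sq)$. Hence $Sq=q$. □

**Lemma 1.4** *Let the norm be uniformly Gâteaux differentiable, let $p\in E$, and let $\{x_n\}$ be bounded. Suppose that $\lambda_n\ge0$, $\sup\lambda_n<1$ and*
$$Jc_n=\lambda_nJx_n+(1-\lambda_n)Jb_n,\qquad \varphi(p,b_n)\le\varphi(p,a_n).$$
*If $a_n-x_n\to0$ and $c_n-x_n\to0$, then $b_n-x_n\to0$.*

**Proof** By Lemma 1.1, $Jc_n-Jx_n\rightharpoonup0$ and $\varphi(p,a_n)-\varphi(p,x_n)\to0$. Also
$$\langle x_n,Jc_n-Jx_n\rangle=\langle x_n-c_n,Jc_n\rangle+\|c_n\|^2-\|x_n\|^2\to0.$$
Division by $1-\lambda_n$ gives $\langle p-x_n,Jb_n-Jx_n\rangle\to0$. By (1.1),
$$\varphi(x_n,b_n)\le\varphi(p,a_n)-\varphi(p,x_n)+2\langle p-x_n,Jb_n-Jx_n\rangle\to0,$$
and Lemma 1.2(ii) applies. □

Let $\delta_E$ and $\delta_{E^*}$ be the moduli of convexity of $E$ and $E^*$, and put
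$$\Delta(t)=\max\{\delta_E(t),\delta_{E^*}(t)\}.$$
We use two results of Figiel [13], valid for either modulus $\delta$. The function $\delta(t)/t$ is nondecreasing, and there is a constant $L$ with $\delta(s)/s^2\le L\delta(t)/t^2$ for $0<s\le t\le2$.

**Lemma 1.5** *For $R,\eta>0$ there are $c>0$ and $\lambda\in(0,1)$ with the following property. If $s\le\ell$ are positive integers, $a_0,\dots,a_s$ have norm at most $R$, and $\|a_s-a_0\|\ge\eta$, then*
$$\sum_{j<s}\varphi(a_{j+1},a_j)\ge c\,\ell\,\Delta(\lambda/\ell).$$

**Proof** We first check an estimate of Alber's type [11]: for $\|x\|,\|y\|\le R$,
$$\varphi(x,y)\ge L^{-1}R^2\,\delta_E\big(\|x-y\|/(2R)\big). \tag{1.2}$$
Let $t=\|x-y\|>0$ and $\rho=\max\{\|x\|,\|y\|\}$. If the two norms differ by at least $t/4$, then $\varphi(x,y)\ge t^2/16$. Otherwise both exceed $\rho/2$, and the normalized vectors satisfy $\|\hat x-\hat y\|\ge t/(2\rho)$. Then
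$$\varphi(x,y)\ge2\|x\|\|y\|\big(2-\langle\hat x+\hat y,J\hat y\rangle\big)\ge2\rho^2\delta_E\big(t/(2\rho)\big).$$
In both cases Figiel's second result gives (1.2). Since $\varphi(x,y)$ is also the Lyapunov functional of $E^*$ at $(Jy,Jx)$, estimate (1.2) holds with $\delta_{E^*}(\|Jx-Jy\|/(2R))$ as well.

By Lemma 1.1, there is $\lambda\in(0,1)$, depending only on $E$, $R$ and $\eta$, such that both $\|a_s-a_0\|$ and $\|Ja_s-Ja_0\|$ are at least $4R\lambda$. Put $t_j=\|a_{j+1}-a_j\|/(2R)$. Then $\sum t_j\ge2\lambda$, so the terms with $t_j\ge\lambda/\ell$ have sum at least $\lambda$. As $\delta_E(t)/t$ is nondecreasing, $\sum\delta_E(t_j)\ge\ell\,\delta_E(\lambda/\ell)$. The same reasoning applies to the points $Ja_j$ and to $\delta_{E^*}$. The two forms of (1.2) finish the proof. □

**Definition 1.2** A *delay sequence* is a sequence of integers $0\le d_n\le n$. Its *windows* are the sets $I_n=\{n-d_n,\dots,n\}$, of length $\ell_n=d_n+1$. For $m\ge2$, it satisfies *condition* $(D_m)$ if there are pairwise disjoint windows $I_{n_1},I_{n_2},\dots$ with
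$$\sum_k\ell_{n_k}^{\,1-m}=\infty.$$

Condition $(D_2)$ has the form of the quasi-cyclic rule of Tseng and Bertsekas [14] for the order of coordinate relaxations.

**Lemma 1.6** (i) *If $(D_m)$ fails, there are numbers $a_j>0$ with $\sum a_j^m<\infty$ and $\sum_{j\in I_n}a_j\to\infty$.*

(ii) *If $\sum\ell_n^{-m}=\infty$, then $(D_m)$ holds. The converse is true when $\{d_n\}$ is nondecreasing.*

**Proof** (i) We have $\ell_n\to\infty$, because infinitely many windows of bounded length would include infinitely many disjoint ones. List the windows in order of nondecreasing length. As in Vitali's covering argument, keep a window if it misses all those kept before it. The kept windows $K_1,K_2,\dots$, possibly finite in number, satisfy $\sum|K_k|^{1-m}<\infty$. Each $I_n$ meets some $K_{k(n)}$ with $|K_{k(n)}|\le\ell_n$.

Choose $\nu_k>0$, tending to infinity if the family is infinite, with $\sum\nu_k^m|K_k|^{1-m}<\infty$. Let $K_k'$ be $K_k$ extended by $|K_k|$ integers on each side, and put
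$$a_j=\sup\Big(\Big\{\frac1{j+1}\Big\}\cup\Big\{\frac{\nu_k}{|K_k|}:j\in K_k'\Big\}\Big).$$
Then $\sum a_j^m\le\sum(j+1)^{-m}+3\sum\nu_k^m|K_k|^{1-m}<\infty$.

The set $I_n\cap K'_{k(n)}$ has at least $|K_{k(n)}|$ elements, so $\sum_{j\in I_n}a_j\ge\nu_{k(n)}$. Along a subsequence on which $k(n)$ is bounded, the left endpoints of $I_n$ are bounded, and $\sum_{j\in I_n}(j+1)^{-1}\to\infty$. This proves (i).

(ii) If $(D_m)$ fails, then for large $n$ the number $1/\ell_n$ is at most the average of $a_j$ over $I_n$. The discrete Hardy–Littlewood maximal inequality gives $\sum\ell_n^{-m}<\infty$. For the converse, monotonicity gives $\sum_{j\in I_n}\ell_j^{-m}\ge\ell_n^{1-m}$; sum this over the disjoint windows. □

## 2. Strong convergence of the iterative scheme with delays

In this section $E$ is uniformly convex with a uniformly Gâteaux differentiable norm, $T:E\to2^{E^*}$ is maximal monotone, $S:E\to E$ is relatively nonexpansive, and $F=T^{-1}0\cap\operatorname{Fix}(S)\ne\emptyset$. For a delay sequence $\{d_n\}$ and iterates $\{x_n\}$, write
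$$\omega_n=\max_{j\in I_n}\|x_j-x_n\|.$$

**Theorem 2.1** *Let $x_0\in E$, and for $n\ge0$ let*
$$\begin{cases}
y_n=Q_{r_n}^T(x_n+e_n),\\
Jz_n=\alpha_nJx_n+(1-\alpha_n)Jy_n,\\
Ju_n=\beta_nJx_n+(1-\beta_n)JSz_n,\\
H_n=\{v:\varphi(v,z_n)\le\alpha_n\varphi(v,x_n)+(1-\alpha_n)\varphi(v,x_n+e_n)\},\\
V_n=\{v:\varphi(v,u_n)\le\beta_n\varphi(v,x_n)+(1-\beta_n)\varphi(v,z_n)\},\\
W_n=\{v:\langle v-x_n,Jx_0-Jx_n\rangle\le0\},\\
x_{n+1}=Q_{H_n\cap V_n\cap W_n}x_0.
\end{cases}\tag{2.1}$$
*Then $x_n\to Q_Fx_0$ under the following conditions:*

(i) *$\alpha_n,\beta_n\ge0$, $\sup\alpha_n<1$ and $\sup\beta_n<1$;*

(ii) *$\inf r_n>0$;*

(iii) *$\|e_n\|\le M\omega_n+\varepsilon_n$ for a constant $M$ and a sequence $\varepsilon_n\to0$;*

(iv) *there are pairwise disjoint windows $I_{n_k}$ with $\sum_k\ell_{n_k}\Delta(\lambda/\ell_{n_k})=\infty$ for every $\lambda\in(0,1)$.*

*If $\Delta(t)\ge ct^m$ on $(0,1)$ for some $c>0$, then* (iv) *follows from $(D_m)$.*

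**Proof** Put $p=Q_Fx_0$ and $w_n=x_n+e_n$. There are five steps, of which the first two are standard.

*Step 1. The scheme is well defined, and $F\subset H_n\cap V_n\cap W_n$.*

The terms $\|v\|^2$ cancel in the definitions of $H_n$ and $V_n$, so all three sets are closed and convex. For $v\in F$, convexity of the squared dual norm gives
$$\varphi(v,z_n)\le\alpha_n\varphi(v,x_n)+(1-\alpha_n)\varphi(v,y_n),$$
so $v\in H_n$ by Lemma 1.2(iii). In the same way, $v\in V_n$ by Definition 1.1. Finally, $W_0=E$. If $F\subset W_n$, then $x_{n+1}$ exists, and $F\subset W_{n+1}$ by Lemma 1.2(i).

*Step 2. The sequence $\{x_n\}$ is bounded, and $\sum\varphi(x_{n+1},x_n)<\infty$.*

By (1.1),
$$\varphi(v,x_n)+\varphi(x_n,x_0)\le\varphi(v,x_0)\qquad(v\in W_n). \tag{2.2}$$
Taking $v=p$ gives $\varphi(x_n,x_0)\le\varphi(p,x_0)$, hence boundedness. Taking $v=x_{n+1}$ shows that $\varphi(x_n,x_0)$ is nondecreasing and that the series has sum at most $\varphi(p,x_0)$. In particular, $x_{n+1}-x_n\to0$.

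*Step 3. $\liminf_k\omega_{n_k}=0$.*

Suppose that $\omega_{n_k}\ge\eta>0$ for all large $k$. Apply Lemma 1.5 to the iterates from an index attaining $\omega_{n_k}$ up to $n_k$. With $c$ and $\lambda$ independent of $k$, we obtain
$$\sum_{j\in I_{n_k}}\varphi(x_{j+1},x_j)\ge c\,\ell_{n_k}\Delta(\lambda/\ell_{n_k}).$$
The windows are disjoint, so (iv) contradicts Step 2.

*Step 4. Some weak cluster point of $\{x_n\}$ lies in $F$.*

In this step $n$ runs through a subsequence along which $\omega_n\to0$ and $x_n\rightharpoonup q$. By (iii), $e_n\to0$, and therefore $\varphi(x_{n+1},w_n)\to0$. Since $x_{n+1}\in H_n\cap V_n$, we get first $\varphi(x_{n+1},z_n)\to0$ and then $\varphi(x_{n+1},u_n)\to0$. Thus $z_n-x_n\to0$ and $u_n-x_n\to0$.

Apply Lemma 1.4 with $(a_n,b_n,c_n)=(w_n,y_n,z_n)$, and again with $(z_n,Sz_n,u_n)$. It gives $y_n-x_n\to0$ and $Sz_n-x_n\to0$. Hence $z_n\rightharpoonup q$ and $z_n-Sz_n\to0$, so $Sq=q$.

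Next, $v_n=(Jw_n-Jy_n)/r_n$ belongs to $Ty_n$. By Lemma 1.1 and (ii), $v_n\rightharpoonup0$. Moreover,
$$\langle y_n,v_n\rangle=r_n^{-1}\big(\langle y_n-w_n,Jw_n\rangle+\|w_n\|^2-\|y_n\|^2\big)\to0.$$
For $a^*\in Ta$, the inequality $\langle y_n-a,v_n-a^*\rangle\ge0$ therefore gives $\langle q-a,-a^*\rangle\ge0$ in the limit. By maximality, $0\in Tq$.

*Step 5. The whole sequence converges to $p$.*

As in other outer approximation methods [15], one such cluster point suffices. By weak lower semicontinuity and Step 2,
$$\varphi(p,x_0)\le\varphi(q,x_0)\le\lim_n\varphi(x_n,x_0)\le\varphi(p,x_0).$$
Now (2.2) gives $\varphi(p,x_n)\to0$, and so $x_n\to p$. □

**Remark 2.1** For $d_n=0$, condition (iv) is automatic and (iii) says that $e_n\to0$. By Lemma 1.3 we recover [6, Theorem 2.1], without weak sequential continuity of $J$ or $S$, and with a weaker smoothness assumption.

**Remark 2.2** Condition (iii) holds whenever the distance from $x_n+e_n$ to the convex hull of $\{x_j:j\in I_n\}$ tends to zero. Every space considered here admits delays $d_n\to\infty$ satisfying (iv). Indeed, for $i=2,3,\dots$ in turn, keep $\ell_n=i$ for at least $1/\Delta(i^{-2})$ disjoint windows.

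**Corollary 2.1** *Let $T_1,\dots,T_s$ be maximal monotone, with $D=\bigcap_iT_i^{-1}0\cap\operatorname{Fix}(S)\ne\emptyset$. For each $i$, form $H_{n,i}$ and $V_{n,i}$ as in* (2.1)*, using $T_i$ and its own parameters and errors satisfying* (i)–(iii)*. Let $x_{n+1}$ be the generalized projection of $x_0$ onto $W_n\cap\bigcap_i(H_{n,i}\cap V_{n,i})$. If the common delay sequence satisfies* (iv)*, then $x_n\to Q_Dx_0$.*

**Proof** Steps 1, 2, 3 and 5 are unchanged. The subsequence in Step 4 is chosen from $\{x_n\}$ and $\{\omega_n\}$ alone, so it serves every $i$. □

We now show that $(D_2)$ is necessary in every space of dimension at least three, even when the errors are delays up to a vanishing perturbation. Let $N_p$ be the subdifferential of the indicator function of $\{p\}$. It is maximal monotone, its only zero is $p$, and its resolvents are identically $p$. If $T=N_p$, $S=I$ and $\beta_n=0$, then $y_n=p$ and $V_n=E$ in (2.1).

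**Theorem 2.2** *Let $\dim E\ge3$, and suppose that $(D_2)$ fails. Take $x_0=0$, $S=I$, $\beta_n=0$ and $r_n=1$. There are $p\in E$, numbers $\alpha_n\ge0$ with $\sup\alpha_n<1$, indices $\tau(n)\in I_n$ and errors $e_n$ such that the sequence* (2.1) *for $T=N_p$ satisfies*
$$x_n+e_n-x_{\tau(n)}\to0,$$
*does not converge weakly, and stays at a positive distance from $p$.*

**Proof** We prescribe an orbit that winds around a small loop, and then choose data that produce it.

*Step 1. A small piece of the unit sphere.*

Take linearly independent $\eta_0,\eta_1,\eta_2\in E^*$ with $\|\eta_0\|=1$ and $\|\eta_1\|+\|\eta_2\|=\kappa$. For $\zeta\in\mathbb C$, put
$$\eta(\zeta)=\eta_0+(\operatorname{Re}\zeta)\eta_1+(\operatorname{Im}\zeta)\eta_2,\qquad G(\zeta)=\|\eta(\zeta)\|,\qquad U(\zeta)=J^{-1}\frac{\eta(\zeta)}{G(\zeta)}.$$
The function $G$ is convex and Lipschitz, and $U$ is continuous and injective. Let
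$$B=\{tU(\zeta):|\zeta|\le2,\ 1\le t\le1+\kappa\}.$$
As $\kappa\to0$, the sets $JB$ and $B$ shrink to $\eta_0$ and $J^{-1}\eta_0$. We can therefore fix $\kappa$ so small that
$$0.9\le\frac t{G(\zeta)}\le1.1,\qquad\varphi(x,p)>\varphi(x,w),\qquad\langle p,Jx\rangle>1,\qquad\|p\|\ge\|x\|+\tfrac14 \tag{2.3}$$
for all such $t,\zeta$, all $x,w\in B$, and all $p=\frac32J^{-1}\eta(c)$ with $|c|\le1$. Here we use that $\varphi(x,p)$, $\varphi(x,w)$ and $\langle p,Jx\rangle$ tend uniformly to $\frac14$, $0$ and $\frac32$.

By compactness, there is $b>0$ with
$$\varphi(U(\zeta),U(\zeta'))\ge2b\qquad(|\zeta|,|\zeta'|\le2,\ |\zeta-\zeta'|\ge1). \tag{2.4}$$

*Step 2. The orbit.*

Take $\{a_j\}$ from Lemma 1.6(i) with $m=2$. Multiplying it by a constant, we may make $\sum a_j^2$ as small as we wish. In particular, let all $a_j\le1$. For $|c|\le1$ and $n\ge1$, put
$$\theta_n=\sum_{j<n}a_j,\qquad\zeta_n=c+e^{i\theta_n},\qquad\gamma_n=\langle U(\zeta_{n+1}),JU(\zeta_n)\rangle\le1.$$
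Since $\eta(\zeta_n)=2\eta(\zeta_{n+1})-\eta(2\zeta_{n+1}-\zeta_n)$ and $G(\zeta_n)\ge\frac12$,
$$1-\gamma_n\le2\big[G(\zeta_n)-2G(\zeta_{n+1})+G(2\zeta_{n+1}-\zeta_n)\big]. \tag{2.5}$$

The function $G$ need not be twice differentiable, so we choose the center $c$ by averaging. Let $\chi$ be a smooth probability density supported in the unit disc. The function $\zeta\mapsto\int G(c+\zeta)\chi(c)\,dc$ has bounded second derivatives. Hence the $\chi$-average over $c$ of the right side of (2.5) is at most $Ka_n^2$, where $K$ depends only on $G$ and $\chi$. Consequently some $c$ satisfies
$$\sum_n(1-\gamma_n)\le K\sum_na_n^2.$$
Fix this $c$, and define
$$p=\tfrac32J^{-1}\eta(c),\qquad\rho_1=1,\qquad\rho_{n+1}=\rho_n/\gamma_n,\qquad x_n=\rho_nU(\zeta_n)\quad(n\ge1).$$
For small $\sum a_j^2$, all $\gamma_n$ are positive and $\rho_n$ increases to a finite limit $\rho$. Both $\rho-1$ and $\sup_{n\ge1}\|x_{n+1}-x_n\|$ tend to zero with $\sum a_j^2$. We may thus assume that
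$$\rho\le1+\kappa,\qquad|\varphi(x_{n+1},p)-\varphi(x_n,p)|\le b\quad(n\ge1). \tag{2.6}$$
By the choice of $\rho_{n+1}$, we have $\langle x_{n+1}-x_n,Jx_n\rangle=0$. So $x_{n+1}$ lies on the boundary of $W_n=\{v:\langle v-x_n,Jx_n\rangle\ge0\}$.

*Step 3. The points at which the resolvent is evaluated.*

Write $\xi(\theta)=\eta(c+e^{i\theta})$. Fix $n\ge1$ and put $h=a_n/2$. For $\psi\in[\pi/2,3\pi/4]$, let $\sigma=\theta_n+h-\psi$ and $\mu=\rho/\|\xi(\sigma)\|$. By (2.3), $\mu\in[0.9,1.1]$. The continuous function
$$\psi\mapsto\mu\cos\psi+(\tfrac32-\mu)\cos h$$
is positive at $\pi/2$. At $3\pi/4$ it is at most $-0.9/\sqrt2+0.6<0$. Choose a zero $\psi$, call the corresponding angle $\sigma_n$, and put $w_n=\rho U(c+e^{i\sigma_n})$. Then $Jw_n=\mu\xi(\sigma_n)$.

Define $A$ and $A'$ by
$$A-A'=\tfrac32-\mu,\qquad A+A'=\frac{\mu\sin\psi}{\sin h}.$$
Both are positive, since $0<A-A'\le0.6<A+A'$. The choice of $\psi$ gives $Ae^{ih}-A'e^{-ih}=-\mu e^{-i\psi}$. Comparing coordinates in the basis $\eta(c),\eta_1,\eta_2$, we find
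$$Jp-Jw_n=A\,\xi(\theta_{n+1})-A'\xi(\theta_n). \tag{2.7}$$
Thus $Jx_{n+1}$ is a positive linear combination of $Jx_n$ and $Jp-Jw_n$. Put $e_n=w_n-x_n$.

*Step 4. The parameters $\alpha_n$.*

For $\alpha\in[0,1)$, let $Jz(\alpha)=\alpha Jx_n+(1-\alpha)Jp$ and
$$g_n(\alpha)=\frac{\alpha\|x_n\|^2+(1-\alpha)\|p\|^2-\|z(\alpha)\|^2}{1-\alpha}=\varphi(z(\alpha),p)+\frac\alpha{1-\alpha}\varphi(z(\alpha),x_n).$$
With $\alpha_n=\alpha$, the set $H_n$ is
$$\{v:\varphi(v,p)-\varphi(v,w_n)\le g_n(\alpha)\},$$
a half-space with inner normal $Jp-Jw_n$. The function $g_n$ is continuous and $g_n(0)=0$. By Lemma 1.1, $z(\alpha)\to x_n$ as $\alpha\to1$, uniformly in $n$. So there is one $\alpha^*<1$ with $g_n(\alpha^*)\ge\varphi(x_n,p)-b$ for all $n\ge1$.

For unit vectors $u,u'$ and $t,t'\ge1$, we have $\varphi(tu,t'u')=(t-t')^2+tt'\varphi(u,u')\ge\varphi(u,u')$. Since $\theta_{n+1}-\sigma_n\in[\pi/2,\pi]$, (2.4) yields $\varphi(x_{n+1},w_n)\ge2b$. Together with (2.3) and (2.6), this gives
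$$0<\varphi(x_{n+1},p)-\varphi(x_{n+1},w_n)\le\varphi(x_n,p)-b.$$
Hence some $\alpha_n\in[0,\alpha^*]$ places $x_{n+1}$ on the boundary of $H_n$. By (2.7), $\langle v-x_{n+1},Jx_{n+1}\rangle\ge0$ for all $v\in H_n\cap W_n$. Lemma 1.2(i) now shows that $x_{n+1}=Q_{H_n\cap W_n}0$.

For $n=0$, take $\alpha_0=0$ and $e_0=w_0=J^{-1}(Jp-tJx_1)$. The function
$$t\mapsto\varphi(x_1,w_0)-\varphi(x_1,p)=2t+\|Jp-tJx_1\|^2-\|p\|^2$$
vanishes at $0$, has derivative $2-2\langle p,Jx_1\rangle<0$ there, and tends to infinity. Choose a positive zero $t$. Then $H_0=\{v:\langle v-x_1,Jx_1\rangle\ge0\}$, so $x_1=Q_{H_0}0$. Therefore (2.1) generates the prescribed orbit.

*Step 5. The errors are delays up to a vanishing term.*

We have $\theta_n-\pi\le\sigma_n<\theta_n$. By Lemma 1.6(i), $\theta_n-\theta_{\max\{1,n-d_n\}}\to\infty$. For large $n$ there is thus $\tau(n)\in I_n$ with $\theta_{\tau(n)}\le\sigma_n<\theta_{\tau(n)+1}$. For the remaining $n$, put $\tau(n)=n$.

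Since $\theta_n\to\infty$, we have $\tau(n)\to\infty$. Hence $\sigma_n-\theta_{\tau(n)}\to0$ and $\rho_{\tau(n)}\to\rho$, which gives $w_n-x_{\tau(n)}\to0$.

Finally, $a_n\to0$, so every point of the loop $\{\rho U(c+e^{i\theta}):\theta\in\mathbb R\}$ is a strong cluster point of $\{x_n\}$. The sequence therefore has no weak limit, and $\|x_n-p\|\ge\frac14$ by (2.3). □

**Corollary 2.2** *Let $\dim E\ge3$, and suppose that $E$ or $E^*$ has modulus of convexity at least $ct^2$ for some $c>0$. For a delay sequence $\{d_n\}$, the following are equivalent:*

(a) *$x_n\to Q_Fx_0$ for all $T$ and $S$ as above, all $x_0$, and all parameters and errors satisfying* (i)–(iii)*;*

(b) *condition $(D_2)$ holds.*

*If $\{d_n\}$ is nondecreasing, both are equivalent to $\sum(d_n+1)^{-2}=\infty$.*

**Proof** The errors in Theorem 2.2 satisfy (iii) with $M=1$. Combine Theorems 2.1 and 2.2 with Lemma 1.6(ii). □

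**Remark 2.3** For $1<p\le2$, the modulus of convexity of $L^p$ is at least $(p-1)t^2/8$. By duality, Corollary 2.2 therefore covers $L^p$ and $\ell^p$ for every $1<p<\infty$. In these spaces delays $O(\sqrt{n\log n})$ preserve convergence, while delays of order $\sqrt n\log n$ can destroy it. For $p>2$, the use of $\delta_E$ alone would give the power $n^{1/p}$ in place of $n^{1/2}$.

Although the threshold is the same in all $L^p$ spaces, it does depend on the space. We say that a norm has *power type $m$* if its modulus of convexity is at least $ct^m$ for some $c>0$.

**Theorem 2.3** *For each even $m\ge4$ there is a uniformly smooth space of dimension $m+1$ and power type $m$ in which statement* (a) *of Corollary 2.2 is equivalent to $(D_m)$.*

**Proof** Sufficiency follows from Theorem 2.1. We construct a space in which $(D_m)$ is necessary.

*Step 1. Norms with a prescribed curve on the unit sphere.*

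Let $X$ be the dual of the space of real trigonometric polynomials of degree at most $m/2$. Fix Euclidean norms $|\cdot|$ on $X$ and $X^*$. Let $u_\theta\in X$ be evaluation at $\theta\in\mathbb R/2\pi\mathbb Z$, and define $\xi_\theta\in X^*$ by
$$\langle u_\sigma,\xi_\theta\rangle=1-\tfrac12\sin^m\frac{\sigma-\theta}2.$$
Call a norm on $X$ *admissible* if it has power type $m$ and all $u_\theta$ and $\xi_\theta$ have norm one.

For a pair $(a,\xi)$ with $\langle a,\xi\rangle=1$ and for $c>0$, consider the smooth norm
$$P_{a,\xi}(x)=\big(|\langle x,\xi\rangle|^m+c\,|x-\langle x,\xi\rangle a|^m\big)^{1/m}.$$
It satisfies Clarkson's inequality
$$P\Big(\frac{x+y}2\Big)^m+P\Big(\frac{x-y}2\Big)^m\le\frac{P(x)^m+P(y)^m}2.$$
Over a compact family of pairs these norms are uniformly equivalent, so their maximum has power type $m$. By Danskin's theorem, the maximum is differentiable at each nonzero point where only one member attains it.

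Put $s=|\sin\frac{\sigma-\theta}2|$. There is a constant $C$ with $|u_\sigma-\langle u_\sigma,\xi_\theta\rangle u_\theta|\le Cs$, so
$$P_{u_\theta,\xi_\theta}(u_\sigma)^m\le1-\tfrac12s^m+cC^ms^m.$$
For small $c$, the norm $P_0=\max_\theta P_{u_\theta,\xi_\theta}$ is therefore admissible and differentiable at every $u_\theta$.

*Step 2. A smooth admissible norm.*

Suppose that $\eta\in X^*$ is not a multiple of any $\xi_\theta$. Scale it so that $\max_\theta|\langle u_\theta,\eta\rangle|=\langle u_{\theta_0},\eta\rangle=1$ for some $\theta_0$. The function $\max_\theta|\langle\cdot,\xi_\theta\rangle|$ has value $1$ and gradient $\xi_{\theta_0}$ at $u_{\theta_0}$. Move slightly from $u_{\theta_0}$ in a direction on which $\xi_{\theta_0}$ is negative and $\eta$ is positive. This gives a point $a$ with
$$\max_\theta|\langle a,\xi_\theta\rangle|<1<\langle a,\eta\rangle.$$
Add the pair $(a,\eta/\langle a,\eta\rangle)$ to the family. For small $c$, the resulting maximum norm is admissible and agrees near $a$ with the new smooth member. The functional $\eta$ attains its norm at $a$. Norming points are unique and depend continuously on the functional, so all functionals near $\eta$ attain their norms at smooth points.

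By Lindelöf's theorem, there are admissible norms $P_0,P_1,\dots$ such that every nonzero functional attains its norm at a smooth point for at least one $P_i$. We use Lindenstrauss' duality between the moduli of convexity and smoothness (see [13]): power type $m$ of $P_i$ is equivalent to an estimate
$$P_i^*(\eta+h)+P_i^*(\eta-h)-2P_i^*(\eta)\le C_i|h|^{m/(m-1)}\qquad(|\eta|=1)$$
for the dual norm $P_i^*$. Enlarge $C_i$ so that also $P_i^*\le C_i|\cdot|$. Choose $\lambda_i>0$ with $\sum\lambda_i=1$ and $\sum\lambda_iC_i<\infty$. Let $E$ be $X$ with the norm whose dual is $\sum\lambda_iP_i^*$.

By the same duality, $E$ has power type $m$. Also $\|\xi_\theta\|=1$ and $\|u_\theta\|\le1$, so its norm is admissible. If two nonzero functionals give equality in the triangle inequality of $E^*$, they do so for each $P_i^*$, and hence share a norming point for each $P_i$. For some $i$ that point is smooth, so the functionals are positively proportional. Thus $E^*$ is strictly convex and $E$ is smooth. Being finite-dimensional, $E$ is uniformly smooth. Moreover, $Ju_\theta=\xi_\theta$.

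*Step 3. A divergent orbit.*

Suppose that $(D_m)$ fails. Take $\{a_j\}$ from Lemma 1.6(i), and put
$$\theta_n=\sum_{j<n}a_j,\qquad\rho_1=1,\qquad\rho_{n+1}=\frac{\rho_n}{1-\frac12\sin^m(a_n/2)}.$$
After scaling $\{a_j\}$, we have $a_j\le1$ and $\rho_n\le\frac32$ throughout. Let $x_0=0$ and $x_n=\rho_nu_{\theta_n}$ for $n\ge1$. Then $\langle x_{n+1}-x_n,Jx_n\rangle=0$, so $x_{n+1}\in W_n$.

Take $p=4u_0$, $T=N_p$, $S=I$, $\alpha_n=\beta_n=0$ and $r_n=1$. The function
$$t\mapsto2t\rho_{n+1}+\|Jp-t\xi_{\theta_{n+1}}\|^2-\|p\|^2$$
vanishes at $0$ and tends to infinity. Its derivative at $0$ is negative because $\langle p,\xi_\theta\rangle\ge2$. Let $t_n$ be a positive zero, and put $w_n=J^{-1}(Jp-t_n\xi_{\theta_{n+1}})$ and $e_n=w_n-x_n$. Then $\|w_n\|\le4$ and $H_n=\{v:\langle v-x_{n+1},Jx_{n+1}\rangle\ge0\}$. So (2.1) generates $\{x_n\}$, and $\|e_n\|\le6$.

For large $n$, some $j\in I_n$ with $j\ge1$ has $\theta_n-\theta_j\in[\pi/2,\pi]$. Hence
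$$\omega_n\ge\langle x_n-x_j,\xi_{\theta_n}\rangle\ge2^{-1-m/2}.$$
Thus (iii) holds for a suitable $M$. Since $\theta_n\to\infty$ and $a_n\to0$, the sequence $\{x_n\}$ diverges. □

**Remark 2.4** The necessity statements concern convergence for all admissible data. In Theorem 2.2 we choose the numbers $\alpha_n$, the indices $\tau(n)$ and a vanishing perturbation. In Theorem 2.3 the errors satisfy (iii) but need not be delays. For a general space in which neither modulus is quadratic, we do not determine the exact condition between (iv) and $(D_2)$.

## 3. Applications

Let $f:E\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. By Rockafellar's theorem (see [10]), its subdifferential $\partial f$ is maximal monotone. Its zeros are the minimizers of $f$.

**Theorem 3.1** *Let $E$, $S$, $\{\alpha_n\}$, $\{\beta_n\}$, $\{r_n\}$ and $\{d_n\}$ satisfy the assumptions of Theorem 2.1, and suppose that $F=\operatorname{argmin}f\cap\operatorname{Fix}(S)\ne\emptyset$. At step $n$, choose $\bar x_n$ in the convex hull of $x_{n-d_n},\dots,x_n$, and put $w_n=\bar x_n+h_n$, where $h_n\to0$. Let*
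$$y_n=\operatorname*{argmin}_{v\in E}\Big\{f(v)+\frac1{2r_n}\varphi(v,w_n)\Big\},$$
*and define $x_{n+1}$ by the remaining lines of* (2.1) *with $e_n=w_n-x_n$. Then $x_n\to Q_Fx_0$.*

**Proof** The optimality condition for $y_n$ is $Jw_n\in Jy_n+r_n\partial f(y_n)$, that is, $y_n=Q_{r_n}^{\partial f}w_n$. Also $\|e_n\|\le\omega_n+\|h_n\|$. Theorem 2.1 applies. □

**Remark 3.1** The case $d_n=0$ contains [6, Theorem 3.1]. The operator in Theorem 2.2 is a subdifferential. Hence, in the spaces of Corollary 2.2, $(D_2)$ is also the exact condition on the delays for Theorem 3.1 to hold for all admissible data.
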